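# Policy Adaptation via One Comparison: A Short Proof of a Corrected Regret Bound for PALO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for few-shot imitation must connect a policy's training error to its error on new tasks. Myers et al. state such a guarantee for their algorithm PALO, which selects among task decompositions proposed by a vision-language model (VLM). We show that their theorem is false as printed, even in a four-state environment where both of its assumptions hold exactly. We then prove a corrected theorem in three short steps, by comparing the selected decomposition with the first one sampled. Under the conventions of the original proof, and one transfer condition that it leaves unstated, our result implies the inequality with which that proof ends and removes four of its error terms. Further counterexamples show that none of these amendments can simply be dropped.

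## 1 Introduction

Language lets a robot reuse familiar skills in an unfamiliar order. However, a familiar instruction may then arrive in a state where the skill was never learned. A robot trained only to keep moving left or to keep moving right, for example, has no data on what to do after a reversal. When does low training error imply low error on such a task?

Myers et al. [1] study this question for Policy Adaptation via Language Optimization (PALO). The algorithm samples $M$ decompositions of a task into $K$ subtasks, tries $N$ time partitions for each, and keeps the decomposition that best fits $n$ demonstrations. Their main theorem bounds its regret by the training regret plus distribution-shift and sampling terms. The argument uses a PAC bound, Pinsker's inequality, and four further lemmas.

That theorem cannot be proved as printed, because it is false (Proposition 4). In this work, we identify a missing term and prove a corrected bound (Theorem 1). The only outside results needed are Hoeffding's lemma and Pinsker's inequality.

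The key observation is that the theorem's benchmark is an *average* over decompositions and partitions. To compete with an average, the search need not come near the optimum. It only has to do as well as its own first sample. This replaces the three lemmas of [1] on partition overlap, parameter tuning, and the best of $M$ proposals. The terms $1/M$, $1/K$ and $N^{-2/K}$ disappear with them, and working directly in expectation removes $\sqrt M/n$.

## 2 Related Work

Our analysis draws on language-guided adaptation, distribution shift, and selection from a finite class.

**Language-guided adaptation.** The closest work is [1], and we know of no other proof of its theorem. We keep its division of the error into generalization, VLM accuracy and subtask shift, and its use of Pinsker's inequality. Unlike [1], we never compare the sampled search with an exhaustive one.

**Distribution shift.** It is well known that matching marginals does not ensure transfer [2, 3]. Tachet des Combes et al. [4, Theorem 3.1] bound a source–target error gap by a marginal term and a conditional term. Wang et al. [5, Proposition 4.1] give a related decomposition for sequential robot tasks. The last step of our proof is an elementary decomposition of this kind, and our main counterexample carries the known obstruction over to PALO.

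**Selection from a finite class.** We control overfitting by the standard exponential-moment bound for a maximum [6, Section 2.5], which we rederive. Finer analyses of best-of-$N$ selection use the coverage of the proposal distribution [7]. We need only the familiar fact that the best sample scores at least as well as the first.

## 3 Policy Adaptation via One Comparison

We first make the quantities of [1] precise, and then state the corrected bound.

### 3.1 Notation

A context $x=(s_0,\ell)$ consists of an initial state and an instruction drawn from $\rho_{\rm prior}$ or $\rho_{\rm target}$. Given $x$, the expert generates a trajectory $\tau=(s_t,a_t)_{t=1}^H$ with actions in $(0,1)^{d_A}$. As in the proof in [1], errors are measured against the recorded expert actions $a_t$.

A decomposition is a sequence $c=(c_1,\dots,c_K)$ from a countable set of subtask instructions. Its true law is $p_x$, and the VLM's law is $q_x$. A partition is a nondecreasing map $u:\{1,\dots,H\}\to\{1,\dots,K\}$, and $\mathcal U$ is the set of partitions. Theorem 1, Corollary 2 and Proposition 4 remain valid if $\mathcal U$ is any other nonempty set of maps between these sets.

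For the fixed pre-trained policy $\tilde\pi$, define

$$
e_t(z,\tau)=\frac{\|a_t-\tilde\pi(s_t,z)\|^2}{\sqrt{d_A}},\qquad
L(c,u,\tau)=\frac1H\sum_{t=1}^H e_t(c_{u(t)},\tau).
$$

Let $B>0$ be an upper bound on $e_t$. One may always take $B=\sqrt{d_A}$. Logarithms are natural, and $D_{\rm TV}$ is half the $\ell_1$ distance.

Given a target context $x$, PALO uses independent demonstrations $\tau_1,\dots,\tau_n$, candidates $c^{(1)},\dots,c^{(M)}\sim q_x$, and partitions $u^{(i,j)}\sim\operatorname{Unif}(\mathcal U)$. It returns $\hat c=c^{(\hat\imath)}$, where $\hat\imath$ minimizes the score

$$
S_i=\frac1n\sum_{m=1}^n\ \min_{j\le N}L(c^{(i)},u^{(i,j)},\tau_m).
$$

### 3.2 Problem Statement

For $D\in\{\text{prior},\text{target}\}$, consider the following reference experiment. Draw $x$ from domain $D$. Given $x$, independently draw $\tau$, $c\sim p_x$, $u\sim\operatorname{Unif}(\mathcal U)$ and a uniform time $t$. The uniform law of $u$ comes from the definition of the pre-trained task policy $\hat\pi$ in [1, Eqs. (5)–(6)]. Set

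$$
R_D=\mathbb E\,L(c,u,\tau),\qquad
\mu_D(z)=\Pr(c_{u(t)}=z),\qquad
g_D(z)=\mathbb E[e_t(z,\tau)\mid c_{u(t)}=z],
$$

with $g_D(z)=0$ when $\mu_D(z)=0$. Then $R_D=\sum_z\mu_D(z)g_D(z)$, and $R_{\rm prior}$ is the training regret as it is evaluated in [1, Appendix A].

The two assumptions of [1] say that the following quantities are small:

$$
\mathrm{TV}=D_{\rm TV}(\mu_{\rm target},\mu_{\rm prior}),\qquad
\mathrm{KL}=\mathbb E_{x\sim\rm target}\,D_{\rm KL}(p_x\|q_x).
$$

Let $\overline{\mathrm{TV}}$ be the distance between the two laws of $c_{u(t)}$ at a fixed $t$, averaged over $t$. Convexity gives $\mathrm{TV}\le\overline{\mathrm{TV}}$. The main theorem of [1] (Theorem 3.7) asserts, with $\alpha=2$, that

$$
\text{regret of PALO}\ \le\ R_{\rm prior}+\overline{\mathrm{TV}}+(2\,\mathrm{KL})^{\alpha}
+\frac{\sqrt M+\sqrt{n\log(Mn)}}{n}+\frac1M+\frac1K+N^{-2/K}. \tag{1}
$$

Its proof uses three conventions that differ from the printed statement.

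- **Alignment.** The output is evaluated under the best partition of a fresh trajectory from the same context. The regret being bounded is therefore $R_{\rm align}=\mathbb E\min_{u\in\mathcal U}L(\hat c,u,\tau)$.
- **Exponent.** The proof ends with $\alpha=1/2$, which is also the exponent in [1, Eq. (10)].
- **Scale.** Losses are treated as lying in $[0,1]$, that is, $B=1$.

There is also a gap. The last lemma of [1, Appendix A] moves an expected loss from the target to the prior while paying only for the change in subtask frequencies. But the loss also depends on the state and the action. We measure the omitted effect by

$$
\Delta=\sum_z w(z)\bigl(g_{\rm target}(z)-g_{\rm prior}(z)\bigr),\qquad w=\min(\mu_{\rm target},\mu_{\rm prior}).
$$

**Assumption T (transfer).** Shared subtasks are on average no harder in the target, that is, $\Delta\le0$.

This holds, for example, if the law of $(s_t,a_t)$ given the active subtask is the same in both reference experiments.

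### 3.3 Analysis of PALO

Our main result holds with or without Assumption T.

**Theorem 1.** *For all $n,M,N,K,H\ge1$,*

$$
R_{\rm align}\le R_{\rm prior}+\Delta+B\left(\mathrm{TV}+\sqrt{\frac{\mathrm{KL}}2}+\sqrt{\frac{\log M}{2n}}\right). \tag{2}
$$

Appendix A gives the complete proof. Since $\mathrm{TV}\le\overline{\mathrm{TV}}$ and $\sqrt{\log M/(2n)}\le\sqrt{n\log(Mn)}/n$, a termwise comparison recovers the final inequality of [1, Appendix A].

**Corollary 2.** *If Assumption T holds and $B=1$, then $R_{\rm align}$ satisfies (1) with $\alpha=1/2$. This remains true after deleting $\sqrt M/n$, $1/M$, $1/K$ and $N^{-2/K}$ and halving the KL term.*

One may also want a guarantee without hindsight alignment, or a benchmark that uses the expert's own switching times. The same argument gives each of these (Appendix B). Neither is needed for the results above.

**Theorem 3.**

*(a) Modify PALO to execute the pair $(c^{(i)},u^{(i,j)})$ with the least mean loss on the demonstrations. Its expected loss on a fresh expert trajectory satisfies (2) with $\log(MN)$ in place of $\log M$.*

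*(b) Let $K\ge2$. In the reference experiments, allow $u\in\mathcal U$ to have any law given $(x,c,\tau)$, and define $R_{\rm prior}$, $\Delta$ and $\mathrm{TV}$ accordingly. Then unmodified PALO satisfies (2) with the additional term $2BN^{-1/(K-1)}$.*

## 4 Counterexamples

We first refute the printed theorem, and then examine each remaining amendment. Unless stated otherwise, $d_A=1$, so we may take $B=1$.

### 4.1 Failure Without Transfer

**Proposition 4.** *There is a four-state instance with $R_{\rm prior}=\overline{\mathrm{TV}}=\mathrm{KL}=0$ in which the right side of (1) is below $0.04$, while every way of giving instructions to $\tilde\pi$ has target regret above $0.15$.*

*Proof.* Call an action $\mathsf L$ if it is below $1/2$, and $\mathsf R$ otherwise. The state is the set of directions used so far, with $s_1=s_0=\varnothing$. The expert plays $0.1$ for $\mathsf L$ and $0.9$ for $\mathsf R$. Each domain has two equally likely tasks:

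| Domain | Task | Decomposition |
|---|---|---|
| prior | always left | $(\mathsf L,\mathsf L,\dots,\mathsf L)$ |
| prior | always right | $(\mathsf R,\mathsf R,\dots,\mathsf R)$ |
| target | left once, then always right | $(\mathsf L,\mathsf R,\dots,\mathsf R)$ |
| target | right once, then always left | $(\mathsf R,\mathsf L,\dots,\mathsf L)$ |

Let the VLM be exact, so that $\mathrm{KL}=0$. Every $c_k$ is uniform on $\{\mathsf L,\mathsf R\}$ in both domains, so $\overline{\mathrm{TV}}=0$.

In the state $\{\mathsf L,\mathsf R\}$, let $\tilde\pi$ output $1/2$ for every instruction. In all other states, let $\tilde\pi(s,\mathsf L)=0.1$ and $\tilde\pi(s,\mathsf R)=0.9$. Prior trajectories never visit $\{\mathsf L,\mathsf R\}$, so $\tilde\pi$ has zero training loss and $R_{\rm prior}=0$.

Target trajectories are in $\{\mathsf L,\mathsf R\}$ at every $t\ge3$. Their regret is therefore at least $0.16(1-2/H)$, whatever instructions are given. Take $H=200$, $K=M=100$, $n=10^6$ and $N=10^{100}$. The regret is at least $0.1584$, while the right side of (1) is below $0.005+3(0.01)$. ∎

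This refutation does not depend on the exponent or on how partitions are chosen at test time.

### 4.2 Ablations

In the remaining examples, the prior and target are the same single task. Hence $\overline{\mathrm{TV}}=\Delta=0$ and Assumption T holds. The state is the clock, $s_t=t$, and the expert always plays $0.1$. Any table of losses $e_t(z)\in[0,1/2]$ is realized by $\tilde\pi(t,z)=0.1+\sqrt{e_t(z)}$. We write $\langle v\rangle$ for a subtask with constant loss $v$.

**No alignment.** Suppose $\hat c$ is run with a fresh uniform partition, as in [1, Algorithm 1]. Take $K=M=100$ and $H=1000$. Let $p=q$ give probability $0.1$ to $c'=(\langle0\rangle,\langle\frac12\rangle,\dots,\langle\frac12\rangle)$ and probability $0.9$ to the all-$\langle0.1\rangle$ decomposition. Then $R_{\rm prior}\le0.14$, so the right side of (1) has limit at most $0.16$ as $n,N\to\infty$.

In this limit $c'$ has score zero and is selected whenever it is proposed. The block lengths of a uniform partition are exchangeable, so running $c'$ costs $\frac12(1-1/K)=0.495$. The limiting regret is at least $0.495(1-0.9^{100})>0.49$.

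**Exponent $\alpha=2$.** Give the all-$\langle0\rangle$ decomposition probability $10^{-4}$ under $p$ and $10^{-10}$ under $q$. Put the remaining mass on the all-$\langle\frac12\rangle$ decomposition. For $M=K=10^5$ and any $H>K$,

$$
R_{\rm align}-R_{\rm prior}\ge\tfrac12(1-10^{-5})-\tfrac12(1-10^{-4})=4.5\cdot10^{-5}.
$$

However, $\mathrm{KL}\le10^{-4}\log10^6$, so $(2\,\mathrm{KL})^2+1/M+1/K<3\cdot10^{-5}$. Thus (1) fails for large $n$ and $N$.

**No scale factor.** In the preceding example, repeat the action coordinate $d_A$ times. This multiplies the positive gap $R_{\rm align}-R_{\rm prior}$ by $\sqrt{d_A}$ and changes no other term. For large $d_A$, (1) therefore fails with $\alpha=1/2$ as well.

### 4.3 Scaling with the Number of Partitions

Reading $R_{\rm prior}$ with annotated partitions, as in Theorem 3(b), does not restore the terms $1/K+N^{-2/K}$.

Use the clock environment with $H=1000K$, $N=100^{K-1}$ and $M=n=K$. Let the annotated partition $v$ have $K$ equal blocks, and give subtask $k$ the loss $e_t(k)=\frac12\mathbf 1\{k\ne v(t)\}$. Let $p=q$ give probability $0.9$ to $c'=(1,\dots,K)$ and probability $0.1$ to the all-$\langle5\cdot10^{-4}\rangle$ decomposition $c''$. Then $R_{\rm prior}=5\cdot10^{-5}$. Also $L(c',u,\tau)=d(u,v)/(2H)$, where $d$ is Hamming distance.

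If $d(u,v)\le K$, the block-length vectors of $u$ and $v$ differ by at most $2K$ in $\ell_1$. The first $K-1$ lengths determine $u$. Counting the signs and absolute values of their differences gives, for uniform $u$,

$$
\Pr\bigl(d(u,v)\le K\bigr)\le\frac{2^{K-1}\binom{3K-1}{K-1}}{\binom{H+K-1}{K-1}}\le\Bigl(\frac{6K}H\Bigr)^{K-1}.
$$

So, except with probability at most $K\cdot0.6^{K-1}$, every copy of $c'$ scores worse than $c''$. The latter is proposed with probability $1-0.9^K$. As $K\to\infty$, we get $R_{\rm align}\to5\cdot10^{-4}$, while the right side of (1) tends to $1.5\cdot10^{-4}$.

## 5 Discussion

The printed regret bound for PALO omits the change in a skill's error between training and target contexts. Once that term is included and the original proof's conventions are made explicit, a comparison with the first sample gives a sharper bound by a much shorter argument. Our counterexamples do not bear on the experiments in [1].

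**Limitations and Future Work.** Assumption T is a real restriction, and it cannot be checked from subtask frequencies. Like (1), our bounds concern prediction error along expert trajectories, not closed-loop success. Theorem 1 also holds at $M=N=1$, so it does not explain why additional proposals help in practice. That would require a benchmark stronger than the average decomposition.

## A Proof of Theorem 1

**Theorem 1 (restated).** $R_{\rm align}\le R_{\rm prior}+\Delta+B\bigl(\mathrm{TV}+\sqrt{\mathrm{KL}/2}+\sqrt{\log M/(2n)}\bigr)$.

*Proof.* We use two textbook facts [6].

- *Hoeffding's lemma:* if $Y\in[0,1]$, then $\mathbb E\,e^{\lambda(\mathbb EY-Y)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- *Pinsker's inequality:* $D_{\rm TV}(p,q)\le\sqrt{D_{\rm KL}(p\|q)/2}$.

Dividing all losses by $B$, we may assume $B=1$.

**Step 1: compare with the first candidate.** Condition on $x$ and the candidates. Put

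$$
f_i(\tau)=\min_{u\in\mathcal U}L(c^{(i)},u,\tau),\qquad Z_i=\mathbb E_\tau f_i(\tau)-\frac1n\sum_{m=1}^n f_i(\tau_m).
$$

The empirical mean of $f_i$ is at most $S_i$, and $S_{\hat\imath}\le S_1$. Hence $\mathbb E_\tau f_{\hat\imath}(\tau)\le S_1+\max_iZ_i$. The demonstrations are conditionally i.i.d., so for every $\lambda>0$, Jensen's inequality and Hoeffding's lemma give

$$
\mathbb E\max_iZ_i\le\frac1\lambda\log\sum_i\mathbb E\,e^{\lambda Z_i}\le\frac{\log M}\lambda+\frac\lambda{8n}.
$$

Taking the infimum over $\lambda$ and removing the conditioning,

$$
R_{\rm align}\le\mathbb ES_1+\sqrt{\log M/(2n)}. \tag{3}
$$

**Step 2: replace the VLM by the true law.** Let $\phi_x(c)=\mathbb E[\min_jL(c,u^{(1,j)},\tau)\mid x]\in[0,1]$. Then

$$
\mathbb ES_1=\mathbb E_x\mathbb E_{c\sim q_x}\phi_x(c)
\le\mathbb E_x\mathbb E_{c\sim p_x}\phi_x(c)+\mathbb E_xD_{\rm TV}(p_x,q_x)
\le R_{\rm target}+\sqrt{\mathrm{KL}/2}. \tag{4}
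$$

In the last inequality, we bound the minimum by its $j=1$ term, and the distance by Pinsker's and Jensen's inequalities.

**Step 3: replace the target by the prior.** Since $g_{\rm target}\le1$, $g_{\rm prior}\ge0$ and $\sum_z(\mu_{\rm target}-w)=\mathrm{TV}$,

$$
R_{\rm target}\le\sum_zw\,g_{\rm target}+\mathrm{TV}
=\sum_zw\,g_{\rm prior}+\Delta+\mathrm{TV}
\le R_{\rm prior}+\Delta+\mathrm{TV}. \tag{5}
$$

Chaining (3), (4) and (5) proves the theorem. ∎

## B Proof of Theorem 3

*Proof.* Again assume $B=1$.

(a) Run Step 1 with the $MN$ functions $f_{ij}(\tau)=L(c^{(i)},u^{(i,j)},\tau)$, conditioning also on the partitions. Their empirical means are the scores, and the selected pair scores no worse than pair $(1,1)$. Steps 2 and 3 then apply with $\phi_x(c)=\mathbb E[L(c,u^{(1,1)},\tau)\mid x]$.

(b) The law of the reference partition was used only in (4), to show that $\mathbb E_x\mathbb E_{c\sim p_x}\phi_x(c)\le R_{\rm target}$. We replace that estimate using the following lemma, in which $d$ is Hamming distance.

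**Lemma B.1.** *For $K\ge2$, any $v\in\mathcal U$, and independent uniform $u^{(1)},\dots,u^{(N)}\in\mathcal U$,*

$$
\mathbb E\min_jd(u^{(j)},v)\le(H+1)N^{-1/(K-1)}.
$$

Let $v$ be the reference partition. The sampled partitions are independent of $(x,c,\tau,v)$, and $L(c,u,\tau)\le L(c,v,\tau)+d(u,v)/H$ for every $u$. The lemma therefore gives

$$
\mathbb E_x\mathbb E_{c\sim p_x}\phi_x(c)\le R_{\rm target}+2N^{-1/(K-1)}.
$$

The rest of Appendix A is unchanged. ∎

*Proof of Lemma B.1.* There are $\binom{H+K-1}{K-1}$ partitions. We claim that for $K\ge1$ and $0\le h\le H$, at least $\binom{h+K-1}{K-1}$ of them lie within distance $h$ of $v$. This is immediate if $K=1$, $h=0$ or $h=H$. Otherwise we induct on $H+K$.

- If $v(1)=1$, count only the maps with $u(1)=1$. Deleting the first time step reduces the claim to the case $(H-1,K,h)$.
- If $v(1)>1$, the maps with $u(1)=1$ contribute at least $\binom{h+K-2}{K-1}$, by the case $(H-1,K,h-1)$. Those with $u(1)>1$ contribute at least $\binom{h+K-2}{K-2}$, by the case $(H,K-1,h)$. Pascal's identity gives the claim.

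For uniform $u$, it follows that

$$
\Pr\bigl(d(u,v)\le h\bigr)\ge\prod_{k=1}^{K-1}\frac{h+k}{H+k}\ge\Bigl(\frac{h+1}{H+1}\Bigr)^{K-1}.
$$

Summing tail probabilities and comparing with an integral,

$$
\mathbb E\min_jd(u^{(j)},v)\le\sum_{h=1}^{H}e^{-N(h/(H+1))^{K-1}}
\le(H+1)\int_0^\infty e^{-Ny^{K-1}}\,dy
=(H+1)\,\Gamma\Bigl(1+\frac1{K-1}\Bigr)N^{-1/(K-1)}.
$$

Finally, $\Gamma\le1$ on $[1,2]$. ∎
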